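# Context-Bounded or Undecidable: Model-Checking Global Properties of Pushdown Networks with Nested Locks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pushdown networks with nested locks model multi-threaded programs with recursive procedures. Single-indexed properties, which constrain each thread separately, can be model-checked for these networks. Global properties, which constrain the order of events of different threads, cannot in general. We ask which ones can, and give two answers that apply to each property individually. First, we consider networks without thread creation, whose initial configuration may hold locks, and finite runs that leave every thread in an accepting state. For every regular language $R$ of event sequences, the existence of such a run with its events in $R$ is either undecidable, or decidable by exploring a computable number of context switches. In the latter case the problem takes polynomial time for fixed numbers of threads and locks. Second, we consider infinite runs with dynamic thread creation. We show that an LTL formula over events and its negation can both be model-checked iff the formula is expressible in the two-variable logic $\mathrm{FO}^2[<]$.

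## 1 Introduction

Dynamic Pushdown Networks with locks (L-DPNs) [3, 14] describe programs whose threads call recursive procedures, create threads, and synchronize through finitely many locks. Much is decidable when locks are nested. Lammich, Müller-Olm and Wenner solve reachability [14]. Song and Touili study single-indexed LTL, in which every thread has its own formula [23]. Mascle, Muscholl and Walukiewicz treat all regular properties of execution trees, even with lock creation [15].

These temporal specifications do not see how the threads are interleaved. The usual reason for the restriction is that model-checking properties which relate two threads is undecidable in general [9, 10]. Yet many requirements concern exactly this order: a request of one thread is answered by another, or no thread writes after another has closed a file. Decidable fragments are known for related models [4, 10, 11]. However, the undecidability of a fragment does not tell us whether a particular property in it can be checked.

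In this work, we classify individual properties. Threads emit events, and a *global property* is a language $R$ of event sequences. The input is a network with nested, non-reentrant locks and with an acceptance condition for each thread. The question is whether some accepting run emits a sequence in $R$. We prove two results.

1. **Finite runs, without thread creation** (Theorem 1). Here the initial configuration may hold locks, as in [23]. For every regular $R$, one of two things happens. Either every run in $R$ can be reordered into a run in $R$ whose number of context switches is bounded by a computable function of the numbers of threads and locks, or model-checking $R$ is undecidable. So context-bounded analysis [20], normally an under-approximation, is exact for every property that any algorithm can check. For fixed numbers of threads and locks, all these properties are checked in polynomial time.

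2. **Infinite runs, with thread creation** (Theorem 3). An LTL formula and its negation can both be model-checked iff the formula is expressible in $\mathrm{FO}^2[<]$. This criterion is decidable.

The main difficulty is to derive undecidability from the mere absence of a context bound. A property may accept many interleavings besides those that a reduction intends. Moreover, the runs that need many context switches may have no periodic structure, whereas a reduction needs a gadget that can be repeated. We introduce *synchronizers*, which are periodic schedules whose threads the property forces to advance together. We extract a synchronizer from a uniformly recurrent limit of schedules that cannot be simplified. We then use nested locks to rotate the roles of the synchronizer among several threads. The property cannot see this rotation, and it lets two pushdown threads compare their words.

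We do not know whether the criterion of Theorem 1 is decidable. For infinite runs or thread creation, we do not classify a formula separately from its negation.

**Outline.** Section 2 defines the model, gives an example and recalls the results that we use. Section 3 proves the dichotomy for regular properties. Section 4 treats LTL and thread creation. Section 5 discusses related work.

## 2 Preliminaries

### 2.1 Words, Logics and Monoids

We fix a finite alphabet $\Sigma$ of *events*. LTL formulas have the events as atoms and are interpreted over $\Sigma^\omega$. The logic $\mathrm{FO}^2[<]$ is first-order logic over positions, with the order, the letter predicates and only two variable names. It has the same expressive power as temporal logic with the strict modalities "eventually" and "once" [7].

Let $\mathrm{Inf}(A)$ be the set of $\omega$-words in which exactly the letters of $A$ occur infinitely often. A *phase property* is a finite union of languages

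$$A_0^*a_1A_1^*\cdots a_rA_r^\omega\ \cap\ \mathrm{Inf}(A),\qquad a_j\in\Sigma,\quad A_j,A\subseteq\Sigma. \tag{1}$$

We use two standard facts.

- In a finite monoid $M$, the equality $M\mu aM=MaM$ implies $a\in M\mu a$. This is called *stability* [19].
- An infinite word is *uniformly recurrent* if each of its finite factors occurs in every sufficiently long factor. For every infinite word $x$ over a finite alphabet, there is a uniformly recurrent word all of whose finite factors occur in $x$ [8].

### 2.2 Dynamic Pushdown Networks with Locks

**Definition 1.** An *L-DPN* has a finite set $\mathbb L$ of locks, a finite set $Q$ of control states with subsets $Q_{\rm fin}$ and $Q_{\rm inf}$, a finite pushdown alphabet $\Gamma$, and finitely many rules of the forms

$$\kappa X\overset{a}{\hookrightarrow}\kappa'w\qquad\text{and}\qquad \kappa X\overset{a}{\hookrightarrow}\kappa'w\rhd\kappa''w'.$$

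Here $\kappa,\kappa',\kappa''\in Q$, $X\in\Gamma$, $w,w'\in\Gamma^*$, and $a\in\Sigma\cup\{\tau\}\cup\{acq(l),rel(l)\mid l\in\mathbb L\}$. The network is *static* if it has no rule of the second form.

A *lock stack* is a word over $\mathbb L$ without repetitions. A *configuration* is a finite list of threads. Each thread has a control state, a pushdown content and a lock stack, and no lock occurs in two lock stacks.

In a *move*, one thread applies a rule to its control state and top pushdown symbol. The action $acq(l)$ requires that no thread holds $l$, and appends $l$ to the lock stack. The action $rel(l)$ requires that $l$ is the last letter of the lock stack, and removes it. Locks are therefore nested and non-reentrant. A rule of the second form also creates a thread in $\kappa''w'$ that holds no lock.

A *run* is a finite or infinite sequence of moves. Its *trace* is the sequence of its actions that belong to $\Sigma$. A run is *accepting* if every thread either makes finitely many moves and stops in $Q_{\rm fin}$, or makes infinitely many moves and visits $Q_{\rm inf}$ infinitely often. Single-indexed LTL formulas are compiled into such conditions by the usual product with automata.

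### 2.3 Model-Checking Global Properties

For a fixed language $R$, we consider two problems. In both, the initial configuration is part of the input and may hold locks.

- $\mathrm{SMC}(R)$, for $R\subseteq\Sigma^*$: does a given static network have a finite accepting run with trace in $R$?
- $\mathrm{DMC}(R)$, for $R\subseteq\Sigma^\omega$: does a given L-DPN have an accepting run with trace in $R$?

To check that all the runs in question satisfy a property, one takes $R$ to be its complement.

A *context* of a run is a maximal factor of moves of one thread. A *reordering* of a finite run of a static network is a run from the same configuration in which each thread applies the same sequence of rules.

**Definition 2.** A language $R\subseteq\Sigma^*$ is *context-bounded* if for all $n$ and $\mathbb L$ there is a number $K$ with the following property. In any static network with $n$ threads and locks $\mathbb L$, every finite run with trace in $R$ has a reordering with trace in $R$ and at most $K$ contexts.

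### 2.4 A Motivating Example

Consider a server that creates one recursive worker per connection. A worker emits $req$ when it needs a resource, and a manager thread emits $grant$. Workers emit $in$ and $out$ around their accesses to the resource.

The formula $\mathbf G(req\Rightarrow\mathbf F\,grant)$ relates different threads and is expressible in $\mathrm{FO}^2[<]$. By Theorem 3, we can decide both whether some accepting run satisfies it and whether some accepting run violates it.

A violation of mutual exclusion is a trace in $\Sigma^*\,in\,(\Sigma\setminus\{out\})^*\,in\,\Sigma^\omega$. This is a phase property, so it can be checked by Theorem 2. It is not expressible in $\mathrm{FO}^2[<]$, because identity (2) below fails for $x=in$ and $y=out$. By Theorem 3, it is therefore undecidable whether some accepting run with an infinite trace *respects* mutual exclusion.

### 2.5 Known Results

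The *syntactic morphism* $h:\Sigma^*\to M$ of $R\subseteq\Sigma^\omega$ identifies $u$ and $v$ iff, for all $w_1,w_2,w_3\in\Sigma^*$,

$$w_1uw_2w_3^\omega\in R\iff w_1vw_2w_3^\omega\in R,\qquad w_1(uw_2)^\omega\in R\iff w_1(vw_2)^\omega\in R.$$

By convention, the $\omega$-power of the empty word is empty.

**Proposition 1** ([18, 19] and Thm. 5.5 of [6]). *Let $R\subseteq\Sigma^\omega$ be defined by an LTL formula, and let $h:\Sigma^*\to M$ be its syntactic morphism.*

*(a) $M$ is finite and computable, and there is $N\ge1$ with $x^N=x^{N+1}$ for all $x\in M$. Whether a product $u_1u_2\cdots$ of nonempty words is in $R$ depends only on $h(u_1),h(u_2),\ldots$*

*(b) $R$ is definable in $\mathrm{FO}^2[<]$ iff $M$ is in the variety $\mathbf{DA}$, that is, iff for all $x,y\in M$*

$$(xy)^N(yx)^N(xy)^N=(xy)^N. \tag{2}$$

*(c) If $R$ is definable in $\mathrm{FO}^2[<]$, then $R$ is a phase property.*

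**Proposition 2** ([12, 21]). *It is decidable whether a given nondeterministic pushdown tree automaton accepts a finite or infinite tree that satisfies a given sentence of monadic second-order logic (MSO).*

Finally, it is undecidable whether two context-free languages over $\{0,1\}$ intersect.

## 3 Model-Checking Regular Properties for Static Networks

In this section, we fix a regular language $R=h^{-1}(F)$, where $h$ is a morphism from $\Sigma^*$ onto a finite monoid $M$ and $F\subseteq M$. We first give a finite test that yields a context bound. We then define synchronizers and show that they imply undecidability. Last, we show that a synchronizer exists whenever the test yields no bound.

### 3.1 Schedules

Fix $n$ threads and a set $\mathbb L$ of locks. A *lock state* $\lambda=(\lambda_1,\ldots,\lambda_n)$ is a tuple of pairwise disjoint lock stacks.

A *step* is a tuple $(i,\alpha,\beta,U,\mu)$, where

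- $i$ is a thread;
- $\alpha$ and $\beta$ are lock stacks, one of which is a prefix of the other;
- $U\subseteq\mathbb L$ contains the locks of $\alpha$ and $\beta$;
- $\mu\in M$ is the *value* of the step.

The step is *enabled* in $\lambda$ if $\lambda_i=\alpha$ and no other thread holds a lock of $U$. Executing it replaces $\lambda_i$ by $\beta$. There are finitely many steps.

A *schedule* $\sigma$ is a lock state together with a finite sequence of steps that can be executed from it. We write $h(\sigma)$ for the product of the values of its steps, and $\sigma|_i$ for the subsequence of the steps of thread $i$. Contexts are defined as for runs. Two schedules are *equivalent* if they have the same initial lock state and the same projections $\sigma|_i$.

A *frame* is a pair $(p,q)\in M^2$. A schedule $\sigma$ is *accepted in* $(p,q)$ if $p\,h(\sigma)\,q\in F$.

Every move of a run gives a step. The stacks $\alpha,\beta$ are the lock stacks before and after the move, $U$ is the set of their locks, and $\mu$ is the image of the emitted event, or $1$ if there is none. Reorderings of the run correspond to equivalent schedules, and the trace is in $R$ iff the schedule is accepted in $(1,1)$.

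A schedule is *brisk* if each of its contexts has at most two steps. A number $N$ is a *threshold* for $(n,\mathbb L)$ if, in every frame, every accepted brisk schedule of length $N$ is equivalent to an accepted schedule with at least two fewer contexts. Whether $N$ is a threshold is a finite test.

**Lemma 1.** *If $N$ is a threshold for $(n,\mathbb L)$, then in every frame, every accepted schedule is equivalent to an accepted schedule with at most $N$ contexts.*

*Proof.* Take an accepted schedule with more than $N$ contexts. Cut each context at a point where the lock stack of its thread is shortest. Since consecutive stacks are comparable for the prefix order, this stack is a prefix of all the stacks of that context.

Replace each nonempty half by a single step, made of its first stack, its last stack, the union of its sets $U$ and its value. This step is enabled exactly when the half can be executed without interruption.

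The result is brisk and has length greater than $N$. Reorder its prefix of length $N$ so as to save two contexts, using the frame that includes the value of the remaining steps. At most one context is added at the junction. Expanding the steps again gives an equivalent accepted schedule with fewer contexts than the original one. We repeat this as long as there are more than $N$ contexts. ∎

### 3.2 Synchronizers

Let $y$ be a schedule on $k\ge2$ threads, over some set of locks, that leads from a lock state $\lambda$ back to $\lambda$. Suppose that for each thread $i$ we have a factorization

$$y|_i=u_i\,b_i\,v_i,$$

where $b_i$ is nonempty and begins and ends with the empty lock stack. Put $m_i=v_iu_i$. This sequence also leads from the empty lock stack to itself.

In a schedule $\sigma$ equivalent to $y^\ell$, thread $i$ executes

$$u_i\,b_i\,m_i\,b_i\cdots m_i\,b_i\,v_i. \tag{3}$$

We call the $\ell$ displayed occurrences of $b_i$ its *bodies*. A body spans the positions of $\sigma$ from its first step to its last. Two bodies *overlap* if their spans intersect, and a *cluster* is a connected component of the overlap relation. Each cluster occupies a factor of $\sigma$, the union of its spans, and these factors are disjoint.

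The schedule $\sigma$ is *separated* if no cluster contains two bodies of the same thread. A cluster is *full* if it contains a body of every thread, and *partial* otherwise.

**Definition 3.** The above data, together with a frame $(p,q)$, form a *synchronizer* if for all $\ell\ge1$:

- **(S1)** $y^\ell$ is accepted in $(p,q)$;
- **(S2)** in every separated schedule that is equivalent to $y^\ell$ and accepted in $(p,q)$, all clusters are full.

Intuitively, the threads can advance together, and acceptance prevents any of them from crossing a body without all the others.

*Example 1.* Let $R_0$ consist of $(acbd)^*$ and of all words over $\{a,b,c,d\}$ whose projection on $\{a,b\}$ is not in $(ab)^*$ or whose projection on $\{c,d\}$ is not in $(cd)^*$. Take two threads without locks, with the two-step bodies $ab$ and $cd$, and let $y=acbd$. In the frame $(1,1)$, the only accepted schedule equivalent to $y^\ell$ is $y^\ell$ itself. So this is a synchronizer for $R_0$.

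### 3.3 From Synchronizers to Undecidability

**Lemma 2.** *If there is a synchronizer, then $\mathrm{SMC}(R)$ is undecidable. This holds for a fixed number of threads and a fixed set of locks, with only two threads using their pushdowns.*

*Proof.* We call the threads of the synchronizer *roles* and number them by $\mathbb Z_k$. Given context-free languages $L_0,L_1\subseteq\{0,1\}^*$, we build a network whose threads play these roles. For each $\mu\in M$, fix a word $w_\mu\in h^{-1}(\mu)$.

**Locks.** Besides the locks of the synchronizer, we use an output lock $g$, a lock $r_i$ for each role $i$, and colour locks.

To *play* a step $(i,\alpha,\beta,U,\mu)$, let $\gamma$ be the longer of $\alpha$ and $\beta$. A thread acquires the locks of $\gamma$ beyond $\alpha$, then the other locks of $U$ that it does not hold, then $g$. It emits $w_\mu$ and releases locks in reverse order until it is back to $\beta$. Role and colour locks stay below these locks in its lock stack.

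Every body is played with a *colour*, which is $\bot$ or a triple $(\varepsilon,j,a)\in\{0,1\}\times\mathbb Z_k\times\{0,1\}$. For any two distinct threads $A,B$ and distinct colours $c,d$, there is a lock that $A$ holds around its bodies of colour $c$ and $B$ holds around its bodies of colour $d$. This respects nesting, since a body begins and ends with no lock of the synchronizer. Bodies of different colours therefore cannot overlap.

**Threads.** There are $4k+1$ threads. Each accepts exactly when it has completed its program.

- The *director* initially holds $g$. It emits $w_p$, releases $g$, acquires $g$ again and emits $w_q$.
- The *opener* of role $i$ starts with the lock stack $r_i\lambda_i$. It plays $u_i$ and releases $r_i$.
- The *closer* of role $i$ acquires $r_i$, plays $b_i$ with colour $\bot$, and plays $v_i$.
- For $\varepsilon\in\{0,1\}$ and $t\in\mathbb Z_k$, the *worker* $(\varepsilon,t)$ guesses a word letter by letter. For each letter $a$, and for $j=0,\ldots,k-1$, it performs one *session* of role $i=t+j$. In this session it acquires $r_i$, plays $b_i$ with colour $(\varepsilon,j,a)$, plays $m_i$, and releases $r_i$.

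Worker $(0,0)$ checks with its pushdown that its word is in $L_0$, and worker $(0,1)$ checks that its word is in $L_1$. The other workers may choose any word.

**Suppose that $a_0\cdots a_{z-1}\in L_0\cap L_1$.** Let all workers choose this word. Between the two emissions of the director, we follow $y^{2kz+1}$ and play each step without interruption. Role and colour locks are acquired as late, and released as early, as possible.

Number the copies of $y$ from $0$. In copy $2(k\nu+j)+\varepsilon$, where $0\le\nu<z$ and $0\le j<k$, the body of role $i$ is played by worker $(\varepsilon,i-j)$. All bodies of this copy have colour $(\varepsilon,j,a_\nu)$. The closers play the bodies of the last copy.

Bodies of different copies do not overlap, so colour locks never block. A session that starts in one copy is over by the end of the next copy, and the same worker is not needed before the copy after that. We thus get an accepting run, and its trace is in $R$ by (S1).

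**Conversely, take a finite accepting run with trace in $R$.** The director holds $g$ at the beginning and at the end. So $w_p$ is emitted first, $w_q$ is emitted last, and the words of the steps are emitted in between, without interleaving.

Let $\sigma$ list the played steps in the order in which they take $g$. Because of $r_i$, the steps of role $i$ form a sequence (3). Each worker plays all roles equally often, so the number $\ell$ of bodies is the same for all roles.

The sequence $\sigma$ is a schedule from $\lambda$. Indeed, when a thread takes $g$ for a step, it holds the whole set $U$ of that step. At that moment, the current stack of every other role is either empty or held by the other thread that is playing that role. Hence $\sigma$ is equivalent to $y^\ell$ and accepted in $(p,q)$.

All bodies of a cluster have the same colour. Suppose that a cluster contains two bodies of role $i$. Its colour is then some $(\varepsilon,j,a)$, and both bodies are played by worker $(\varepsilon,i-j)$. Between them, this worker plays a body whose colour has second component $j+1\ne j$. That body lies within the factor occupied by the cluster, so it belongs to the cluster. This is a contradiction.

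Thus $\sigma$ is separated, and all its clusters are full by (S2). Every cluster with a colour $(0,j,a)$ therefore contains exactly one body of each worker $(0,t)$. Since clusters are linearly ordered in time, workers $(0,0)$ and $(0,1)$ use the same sequence of colours. They have chosen the same word, so $L_0\cap L_1\ne\emptyset$. ∎

### 3.4 From Unbounded Switching to Synchronizers

The next lemma is the core of the dichotomy. Intuitively, we take the least number $k$ of threads that has no threshold, and cut a period $y$ out of an infinite schedule that cannot be simplified. In a partial cluster, some thread is almost idle. By minimality of $k$, the others can then be made to run alone for long stretches. Such a stretch can be prolonged at no cost. If (S2) failed, every thread would have such stretches, and we could traverse arbitrarily long parts of the infinite schedule with a constant number of contexts.

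**Lemma 3.** *If some $(n,\mathbb L)$ has no threshold, then there is a synchronizer.*

*Proof.* Fix $\mathbb L$, and let $k$ be least such that $(k,\mathbb L)$ has no threshold. Then $k\ge2$, since one thread has no brisk schedule of length $3$. Lemma 1, applied to $k-1$ threads, gives a number $K$ such that:

> **(C)** In every frame, an accepted schedule on $k$ threads in which some thread makes no step is equivalent to an accepted schedule with at most $K$ contexts.

The locks of the idle thread cause no difficulty here, since no step uses them.

**Step 1: a limit schedule.** Consider the finite graph whose vertices are the triples $(\lambda,p,q)$ with $pq\in F$. Whenever a step $s$ of value $\mu$ leads from $\lambda$ to $\lambda'$ and $p\mu q\in F$, there is an edge labelled $s$ from $(\lambda,p,\mu q)$ to $(\lambda',p\mu,q)$. We view paths as words of edges.

A path from $(\lambda,p,q)$ to $(\lambda',p',q')$ is a schedule accepted in $(p,q')$. Call it *tight* if it is brisk and no equivalent schedule accepted in $(p,q')$ has at least four fewer contexts.

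Since there is no threshold, there are arbitrarily long brisk paths on which two contexts cannot be saved. All their factors are tight, because replacing a factor adds at most two contexts at the junctions. By König's lemma, there is an infinite path $x$ all of whose finite factors are tight. We may take $x$ uniformly recurrent. A factor of length $\ell$ has at least $\ell/2$ contexts, so by (C) every thread makes steps in $x$.

Let $\gamma_i$ be a shortest lock stack of thread $i$ along $x$. As in Lemma 1, it is a prefix of all the stacks of $i$, so no step of another thread uses its locks. Delete the locks of all the $\gamma_i$ from all lock states and steps. This does not change which reorderings are possible, so factors remain tight. Now every thread has an empty lock stack at some vertex of $x$.

We write $x[c,d)$ for the factor between positions $c$ and $d$. We claim that, after adding finite information to the vertices, we may assume that there is a number $D$ such that:

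> **(P1)** Every factor of $x$ of length $D$ contains every edge that occurs in $x$.
>
> **(P2)** If $ww'$ is a factor of $x$, $|w|\ge D$ and $w'$ is a closed path, then $h((ww')|_i)=h(w|_i)$ for every $i$.

For each $i$, choose a factor $w_i$ for which the ideal $M\,h(w_i|_i)\,M$ has least cardinality. Every factor that contains $w_i$ gives this same ideal, and every sufficiently long factor contains $w_i$. Add to the vertex at position $c$ the values $h(x[0,c)|_i)$ for all $i$.

Let $ww'$ be a factor in which $w$ contains $w_i$ and $w'$ is closed for the enriched vertices. Put $a=h(w|_i)$ and $b=h(w'|_i)$, and let $\mu$ be the value stored for $i$ at the start of $w$. Then $M\mu aM=MaM$, so $a=\nu\mu a$ for some $\nu$ by stability. Since $w'$ is closed, $\mu ab=\mu a$. Hence

$$ab=\nu\mu ab=\nu\mu a=a.$$

This proves (P2) for all large $D$. Both (P2) and tightness are properties of the finite factors. So we may pass once more to a uniformly recurrent word, and then increase $D$ to obtain (P1).

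**Step 2: the period.** Put

$$K'=(2D+1)K+2D\qquad\text{and}\qquad L=(K'+2)D.$$

Choose infinitely many *cut points* $L\le c_0<c_1<\cdots$, at least $2L$ apart, at which the factor $x[c-L,c+L)$ is the same.

For a cut point $c$, let $u_i$ be the sequence of steps of $i$ from $c$ to the first position $\ge c$ where its lock stack is empty. Let $v_i$ be the sequence of its steps from the last such position $\le c$ up to $c$. By (P1), both positions are within distance $D$ of $c$. So $u_i$ and $v_i$ do not depend on $c$, and $m_i=v_iu_i$ has at most $2D$ steps. For cut points $c<d$, we have

$$x[c,d)|_i=u_i\,b_i(c,d)\,v_i,$$

where $b_i(c,d)$ is nonempty and begins and ends with the empty lock stack.

The *type* of $(c,d)$ is the set of all tuples $(\mu,(m_i',m_i'')_{i})$ such that $m_i'$ is a suffix of $m_i$, $m_i''$ is a prefix of $m_i$, and some schedule of value $\mu$ has the projections $m_i'\,b_i(c,d)\,m_i''$. There are finitely many types. By Ramsey's theorem, we may assume that all pairs of cut points have the same type.

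Let $y=x[c_0,c_1)$ and $b_i=b_i(c_0,c_1)$, and let $(\lambda,p,q)$ be the triple at the cut points. Since $y$ is closed, $p\,h(y)=p$. Together with $pq\in F$, this gives (S1).

**Step 3: rearranging a counterexample to (S2).** Suppose that $\sigma$ is separated, equivalent to $y^\ell$, accepted in $(p,q)$, and has a partial cluster. Let $r$ be the number of its full clusters. Each thread has $\ell$ bodies, exactly $r$ of which are in full clusters. So $r<\ell$, and *every* thread has a body in a partial cluster.

In the factor occupied by a full cluster, each thread $i$ executes a suffix of $m_i$, then $b_i$, then a prefix of $m_i$. For $j=1,\ldots,r$, replace the $j$-th such factor by a schedule with the same value, suffixes and prefixes, but with the bodies $b_i(c_{j-1},c_j)$. This schedule exists because the types are equal. Its first and last lock states are unchanged, since the suffixes and prefixes determine them.

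In the factor occupied by a partial cluster, some thread has no body and so makes at most $2D$ steps. These steps cut the factor into at most $2D+1$ pieces in which that thread is idle. Apply (C) to each piece in turn, in the frame given by $(p,q)$ and the rest of the current schedule. The factor now has at most $K'$ contexts.

Call the resulting schedule $\sigma'$. It is accepted in $(p,q)$. For each thread $i$, we have $\sigma'|_i=W_i|_i$, where the path $W_i$ is a concatenation of

- the paths $x[c_0,c_1),\ldots,x[c_{r-1},c_r)$, in this order, and
- $\ell-r\ge1$ *spare* copies of $y$ placed among them, one for each body of $i$ in a partial cluster.

Fix $i$ and a spare copy. Its first $L$ edges, apart from the first $D$, form $K'+1$ blocks of length $D$. The steps of $i$ in these blocks belong to the body, so they lie in a factor of $\sigma'$ with at most $K'$ contexts. Hence, for one of these blocks, the steps of $i$ are consecutive in $\sigma'$. *Mark* that block. In the same way, mark a block among the last $L$ edges of the copy, apart from the last $D$. Do this for every spare copy.

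Cut $W_i$ after each marked block, which gives $W_i=Z_0Z_1\cdots Z_t$. All cut points have the same $L$ edges on either side. Therefore:

- $Z_0$ is a prefix of $x[c_0,\infty)$;
- $Z_t$ is a suffix of $x[c_0-L,c_r)$;
- every other piece is a factor of $y$, or of some $x[c_j-L,c_{j'}+L)$ with $j\le j'$.

In particular, all pieces are factors of $x$.

**Step 4: prolonging the marked blocks.** There are arbitrarily large positions $d$ such that $x[0,d)$ ends with $x[c_0-L,c_r)$. If such a $d$ is large enough, uniform recurrence gives, for each thread $i$ and its pieces, a factorization

$$x[c_0,d)=Z_0J_1Z_1\cdots J_tZ_t.$$

Each $J_j$ is closed, because $Z_{j-1}$ ends at the vertex where $Z_j$ begins.

Let $w$ be the marked block at the end of $Z_{j-1}$. In $\sigma'$, replace the consecutive steps $w|_i$ by $(wJ_j)|_i$. This replacement has three properties.

- *The result is a schedule.* The stacks of $i$ match because $wJ_j$ is a path and $J_j$ is closed. By (P1), every inserted step already occurs in $w|_i$. The other threads do not move during $w|_i$, so the inserted steps avoid their locks.
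- *The value is unchanged*, by (P2).
- *The number of contexts is unchanged.*

Perform all these replacements, for all threads. We obtain a schedule that is equivalent to $x[c_0,d)$, is accepted in $(p,q)$, and has as many contexts as $\sigma'$. This number does not depend on $d$.

But $x[c_0,d)$ is a tight path from $(\lambda,p,q)$ to itself with at least $(d-c_0)/2$ contexts. For large $d$, this is a contradiction. Hence (S2) holds. ∎

### 3.5 The Dichotomy

Combining the three lemmas, we get the main result.

**Theorem 1.** *Let $R\subseteq\Sigma^*$ be regular. For finite accepting runs of static networks with nested locks, whose initial configuration may hold locks, exactly one of the following holds.*

*(a) $R$ is context-bounded, with a bound computable from the numbers of threads and locks. The problem $\mathrm{SMC}(R)$ is decidable, and it is in polynomial time whenever these two numbers are fixed.*

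*(b) $R$ is not context-bounded. The problem $\mathrm{SMC}(R)$ is undecidable, even for some fixed numbers of threads and locks and with only two threads using their pushdowns.*

*Case (b) holds iff there is a synchronizer.*

*Proof.* We first recall how to search for an accepting run with at most $K$ contexts [13, 20]. Enumerate the possible sequences of active threads, together with the lock state at each switch and the value in $M$ of each context. Keep those sequences whose product of values is in $F$. For a fixed sequence, the threads are independent. Each must have an accepting local run that splits into segments with the prescribed values and lock stacks, and that avoids the locks held by the others. This is a pushdown reachability question. For fixed $n$, $\mathbb L$ and $K$, the search takes polynomial time.

Suppose that every $(n,\mathbb L)$ has a threshold. We find one by testing $N=1,2,\ldots$, and Lemma 1 gives (a). By Lemma 2, there is then no synchronizer.

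Otherwise, Lemma 3 gives a synchronizer, and Lemma 2 gives undecidability for some fixed $n$ and $\mathbb L$. A context bound for these $n$ and $\mathbb L$ would turn the above search into a decision procedure. So $R$ is not context-bounded, and (b) holds. ∎

*Example 2.* The criterion gives short proofs of decidability. Given a candidate $y$, let $y'$ execute the steps of the $u_i$ in the order of $y$, then $b_1,\ldots,b_k$ one after the other, then the steps of the $v_i$ in the order of $y$. At each step, every other thread holds either the same locks as in $y$ or none. So $y'$ is a schedule equivalent to $y$, and its clusters are partial. Given (S1), condition (S2) fails in each of the following cases.

- $M$ is commutative. Then $h(y')=h(y)$.
- $M$ is a group. Then $h(y')^{|M|}=h(y)^{|M|}$.
- $R$ is a finite union of languages $A_0^*a_1A_1^*\cdots a_rA_r^*$. Write each value $\mu$ as $w_\mu$. For large $\ell$, some copy of $y$ in $y^\ell$ falls within one factor $A_j^*$, and it can be replaced by $y'$.

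All these languages are therefore in case (a).

*Remark.* The presence of locks is essential to Theorem 1. The language $R_0$ of Example 1 has no context bound even without locks, but it can be checked on networks without locks. Indeed, if two threads both emit letters of $\{a,b\}$, then some interleaving has a projection that starts with $b$ or $aa$. The same holds for $\{c,d\}$. The remaining cases are regular conditions on single threads, except when two threads emit $(ab)^i$ and $(cd)^j$. There we must decide whether $i=j$ is possible, which follows from Parikh's theorem [17].

## 4 Model-Checking Global LTL Properties for L-DPNs

We now allow thread creation and infinite runs. We first show that phase properties can be checked. We then show that, outside $\mathrm{FO}^2[<]$, a formula or its negation forces two threads to work in relay.

### 4.1 Phase Properties

An *execution forest* of an L-DPN has one root for each initial thread. Each node is labelled by a control state, a lock stack and, unless it is a leaf, the rule applied there. Its children are the continuation of the thread and the created thread, if there is one. We identify inner nodes with moves. Every thread must respect its own pushdown and lock stack, but mutual exclusion between threads is ignored.

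A *linearization* is a finite or $\omega$-indexed enumeration of all the moves that respects ancestry and mutual exclusion. Runs are exactly the linearizations of execution forests.

**Lemma 4.** *For every phase property $R$, the set of execution forests that have a linearization with trace in $R$ is effectively definable in MSO.*

*Proof.* We may assume that $R$ has the form (1). A *transaction* is either a single move that is not a lock operation, or the sequence of moves of one thread from an acquisition to the matching release.

Take a linearization $\rho_0e_1\rho_1\cdots e_r\rho_r$ with trace in $R$, where the move $e_j$ emits $a_j$ and $\rho_j$ emits only letters of $A_j$. Within one $\rho_j$, call a release *initial*, and an acquisition *final*, if its matching operation is not in $\rho_j$. There are at most $2|\mathbb L|$ such moves. By nesting, the moves of each thread in $\rho_j$ split into *units*: initial releases, final acquisitions and maximal transactions. The initial releases of a thread precede its final acquisitions.

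Call a unit *early* if it is an initial release or precedes one in its thread. There are finitely many early units, and their threads exist at the start of $\rho_j$. Execute first the early units in the order of their last moves, and then the other units in the order of their first moves, each without interruption. This respects ancestry.

It also respects mutual exclusion. When an early unit starts, every lock held by another thread was, in $\rho_j$, held from the beginning until after the last move of this unit. When any other unit starts, every such lock was, in $\rho_j$, held from before the first move of this unit onwards. In both cases, the unit does not acquire the lock.

Do this for every $\rho_j$. Letters are only permuted inside each $\rho_j$, so the trace stays in $R$. The linearization now consists of uninterrupted transactions and $m\le r+2|\mathbb L|(r+1)$ distinguished moves $z_1,\ldots,z_m$. These are the $e_j$, the initial releases and the final acquisitions. Hence the moves have an ordered partition

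$$X_0<\{z_1\}<X_1<\cdots<\{z_m\}<X_m$$

with the following properties.

1. The order of the classes respects ancestry, and $X_0,\ldots,X_{m-1}$ are finite.
2. Every lock operation in $X_j$ has its matching operation in $X_j$.
3. Starting from the initially held locks, the sequence $z_1,\ldots,z_m$ never acquires a held lock. No move of $X_j$ acquires a lock that is held after $z_1,\ldots,z_j$.
4. A subsequence of $z_1,\ldots,z_m$ emits $a_1,\ldots,a_r$. The classes before, between and after its members emit only letters of $A_0,\ldots,A_r$, respectively. The letters emitted infinitely often in the forest are those of $A$.

The existence of such a partition is expressible in MSO, since $m$ is bounded and finiteness is definable on finitely branching trees.

Conversely, suppose that such a partition exists. By 1 and 2, each $X_j$ splits into maximal transactions. Go through the classes in order. Within $X_j$, execute these transactions without interruption, by increasing depth of their first moves. This enumerates all moves and respects ancestry. Mutual exclusion holds by 3, and the trace is in $R$ by 4. ∎

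Once their roots are joined under a new root, the execution forests are the trees accepted by a pushdown tree automaton. The acceptance conditions of the threads are expressible in MSO. Lemma 4 and Proposition 2 therefore give the following result.

**Theorem 2.** *For L-DPNs with nested locks, $\mathrm{DMC}(R)$ is decidable for every phase property $R$.*

### 4.2 Beyond Two-Variable Logic

**Lemma 5.** *Let $R\subseteq\Sigma^\omega$ be definable in LTL but not in $\mathrm{FO}^2[<]$. Then $\mathrm{DMC}(R)$ or $\mathrm{DMC}(\Sigma^\omega\setminus R)$ is undecidable. This holds for L-DPNs that start with one thread holding no lock and create only one more thread.*

*Proof.* Let $h$ and $N$ be as in Proposition 1. Choose words $x,y$ whose images violate (2). They are necessarily nonempty. Put $s=(xy)^{N-1}x$ and $t=y$. Then $e=h(st)$ and $f=h(ts)$ are idempotent, and $z=efe$ differs from $e$. Also $z^N\ne e$, since otherwise $z=ze=z^{N+1}=z^N=e$.

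By the definition of $h$, the values $e$ and $z^N$ are distinguished by a pattern of one of the forms

$$\text{(I)}\ \ w_1\,\square\,w_2w_3^\omega\qquad\text{or}\qquad\text{(II)}\ \ w_1(\square\,w_2)^\omega.$$

In (I), $w_3$ is nonempty because $R\subseteq\Sigma^\omega$. Replacing $R$ by its complement if necessary, we may assume that the pattern is in $R$ when $\square$ has value $e$, and not when $\square$ has value $z^N$.

**The network.** Let $L_0,L_1\subseteq\{0,1\}^*$ be context-free. Thread $A$ guesses a sequence of bracketed words $\langle u\rangle$ with $u\in L_0$. Thread $B$ does the same for $L_1$. A closing bracket is guessed only when the word has been accepted.

For the letter $a\in\{0,1,\langle,\rangle\}$ at position $i\ge0$ of its sequence, a thread performs a *section* of colour $(a,i\bmod3)$. It acquires the locks of this colour, emits $s$, emits $t$, and releases these locks. Each of the two emissions is protected by an output lock $g$.

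A colour $(a,i)$ of $A$ is *compatible* with a colour $(a',j)$ of $B$ if either $(a,i)=(a',j)$, or $i\equiv j+1\pmod 3$. For each incompatible pair, there is a lock that belongs to both colours.

Thread $B$ also holds a lock $b$ throughout each of its sections. In each section for an opening bracket, between $s$ and $t$, thread $A$ performs a *checkpoint*: it acquires $b$, emits $st$ and releases $b$. Number the checkpoints from $0$. We make the following exceptions.

- In its first section, $A$ replaces the emission of $s$ and checkpoint $0$ by the emission of $w_1st$, after which it creates $B$.
- In case (I), at checkpoint $N$, thread $A$ keeps $b$ forever and emits $st\,w_2w_3^\omega$. It accepts iff it performs this infinite emission.
- In case (II), at checkpoints $N,2N,\ldots$, thread $A$ emits $st\,w_2\,st$. It accepts iff it performs infinitely many checkpoints.

Thread $B$ always accepts.

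**The traces.** Call a section *open* between its emissions of $s$ and $t$. The first section of $A$ is open from its first emission. The *level* is the number of open sections. It lies in $\{0,1,2\}$ and equals $1$ at each checkpoint. So the word emitted between two checkpoints is a product of factors $st$ and $ts$, and a factor $ts$ occurs iff the level drops to $0$. With $st$ added on both sides, this word has value $e$ if there is no drop, and value $z^j$ for some $j\ge1$ otherwise.

The trace of an accepting run is $w_1\rho_1w_2w_3^\omega$ in case (I), and $w_1\rho_1w_2\rho_2w_2\cdots$ in case (II). Each $\rho_j$ consists of $N$ of the above words, separated and surrounded by $st$.

**Suppose that $u\in L_0\cap L_1$.** Let both threads repeat $\langle u\rangle$, and write $A_i,B_i$ for their sections. While $A_i$ is open, perform its checkpoint if it has one. Then start $B_i$, finish $A_i$, start $A_{i+1}$ and finish $B_i$. Only compatible sections overlap, and the level never drops to $0$. So every $\rho_j$ has value $e$, and we get an accepting run with trace in $R$.

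**Suppose that $L_0\cap L_1=\emptyset$.** Take an accepting run. We claim that the level drops to $0$ between any two consecutive checkpoints. Otherwise, let $\langle u\rangle$ be the word whose opening bracket contains the first of the two checkpoints.

For each section $A_i$ of this word, some section $B(i)$ of $B$ stays open from the closing of $A_i$ to the opening of $A_{i+1}$. It is compatible with both, so it has the same colour as $A_i$. All sections of $B$ from $B(i)$ to $B(i+1)$ overlap $A_{i+1}$, so none has a position congruent to $i+2$ modulo $3$. Hence $B(i+1)$ immediately follows $B(i)$. The sequence of $B$ thus contains $\langle u\rangle$, which gives $u\in L_0\cap L_1$. This contradiction proves the claim.

Consequently, every $\rho_j$ has value $z^N$, and the trace is not in $R$. ∎

By Proposition 1, Theorem 2 and Lemma 5, we get the second classification.

**Theorem 3.** *Let $R\subseteq\Sigma^\omega$ be defined by an LTL formula over events. For L-DPNs with nested locks, the following are equivalent.*

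1. *Both $\mathrm{DMC}(R)$ and $\mathrm{DMC}(\Sigma^\omega\setminus R)$ are decidable.*
2. *Both problems are decidable for L-DPNs that start with one thread holding no lock and create only one more thread.*
3. *$R$ is definable in $\mathrm{FO}^2[<]$.*

*Given the formula, one can decide whether these conditions hold.*

*Proof.* Condition 1 implies 2, and 2 implies 3 by Lemma 5. If 3 holds, then $R$ and its complement are phase properties by Proposition 1(c), and Theorem 2 gives 1. To test 3, compute the syntactic monoid and check (2). ∎

## 5 Related Work

**DPNs and nested locks.** DPNs were introduced in [3], and their analysis with nested locks in [14]. Iterated reachability queries are studied in [16], single-indexed LTL in [23], and regular properties of execution trees in [15]. The reordering in Lemma 4 is the argument behind the acquisition structures of [14], applied phase by phase and combined with the tree-automata approach of [15]. We claim little novelty for that lemma. The main new ingredients are Lemmas 2, 3 and 5, which show that undecidability begins exactly where the stated criteria fail.

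**Fragments and context bounds.** Kahlon and Gupta [9, 10] classify fragments of state-based double-indexed LTL according to their temporal operators. For process rewrite systems, which have no locks, LTL with strict "eventually" and "always" is decidable [4], also with the corresponding past modalities [11]. These results concern whole fragments. Theorems 1 and 3 concern single event-based properties, and assume no closure under logical operations other than the one negation in Theorem 3. Context-bounded analysis is due to Qadeer and Rehof [20], and the thread-by-thread search follows Lal and Reps [13]. Reductions from the intersection of context-free languages are classical in this area [22].

**Shuffles and regular constraints.** Amarilli and Paperman [1] ask, for a fixed regular language, whether given finite words have an interleaving in it. They conjecture a dichotomy between NL and NP-completeness for individual languages. They prove a coarser dichotomy for counter-free semiautomata, in a setting closed under Boolean operations, quotients and inverse morphisms. Its boundary is also $\mathbf{DA}$, and it is the closest precedent for Theorem 3. Our results do not settle their conjecture. The classes of Example 2 have lock-free counterparts in [1] and in the work of Cano, Guaiana and Pin on partial commutations [5]. Barloy, Cadilhac and Ockerlund [2] study which regular scheduling patterns preserve context-freeness under shuffle.

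**Open questions.** It remains open whether the existence of a synchronizer can be decided from $R$. It is also open whether Theorem 1 has an analogue for initial configurations that hold no lock, for infinite runs, or for thread creation.
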